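# The Complexity of Eventual Linear Ranking Functions for Single-Path Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eventual linear ranking function, in the sense of Bagnara and Mesnard, is a linear function without constant term that ranks a loop once an auxiliary increasing function has passed a threshold. Using $L$ auxiliary functions in succession gives the notion of depth $L$. If a constant term is allowed, existence for single-path loops is known to be decidable in polynomial time at every fixed depth. We study detection without a constant term, and verification of a given ranking function whose auxiliary functions are not supplied. Both problems are polynomial at depth 1 and NP-complete at depth 2. With rational coefficients and $L\ge3$, Hilbert's tenth problem over $\mathbb Q$ in $L-2$ unknowns reduces to both. By a recent preprint of Sun, both are then undecidable at every fixed depth $L\ge29$. At depth 1, prescribing the variables of the ranking function already makes detection NP-complete. All the lower bounds hold for deterministic loops.

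## 1 Introduction

Termination provers reduce questions about programs to questions about simple loops, and they answer many of these by linear programming. A standard model is the *single-path linear constraint* (SLC) loop, written as a clause
$$p(\mathbf x)\leftarrow c(\mathbf x,\mathbf x'),\ p(\mathbf x'),$$
where $c$ is a conjunction of non-strict linear inequalities with rational coefficients. An important special case is the *deterministic affine* loop
$$\textbf{while }(B\mathbf x\le\mathbf b)\textbf{ do }\mathbf x:=A\mathbf x+\mathbf a .$$

Bagnara and Mesnard [BM13] prove termination of an SLC loop with two linear functions. The first, $f$, increases at every iteration. The second, $\rho$, ranks the loop once $f$ is large enough. Their algorithm is polynomial when $f$ is supplied, and involves a non-linear system otherwise.

Ben-Amram and Genaim [BG17] removed this non-linearity for *affine* $\rho$, even when $L$ auxiliary functions are used in succession. Their normal form replaces $\rho$ by another function, which in general has a constant term. It therefore leaves two questions unanswered:

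- *Detection:* does a *linear* $\rho$ exist, as the definition in [BM13] requires?
- *Verification:* does a *given* $\rho$ admit suitable auxiliary functions?

We show that the non-linearity in these questions is essential as soon as $L\ge2$.

**Theorem 1.1.** *The following hold for SLC loops.*

1. *Over $\mathbb Q$ and $\mathbb R$, detection and verification at depth 1 are polynomial. Detection at depth 1 becomes NP-complete if $\rho$ may only mention prescribed variables.*
2. *Over $\mathbb Q$ and $\mathbb R$, detection and verification at depth 2 are NP-complete. Over $\mathbb R$ they are NP-complete at every fixed depth $L\ge2$, and $\exists\mathbb R$-complete when $L$ is given in unary.*
3. *Over $\mathbb Q$, for $L\ge3$, deciding whether an integer polynomial in $L-2$ unknowns has a rational zero reduces to both problems at depth $L$. Given the theorem of the preprint [Sun26] that this is undecidable for 27 unknowns, both problems are undecidable for every fixed $L\ge29$.*
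4. *If each auxiliary function may be a minimum of increasing affine functions (Section 4.1), both problems are polynomial in $L$ and the size of the loop.*

*The lower bounds hold for deterministic affine loops that have a rational eventual affine ranking function of the same depth.*

Thus one can synthesize a witness of depth $L$ in polynomial time and yet be unable to decide whether a proposed function is one. These lower bounds concern witnesses of a prescribed depth. Our hard instances all terminate, and allowing one more auxiliary function makes all of them positive instances.

Section 2 gives the definitions and tools. Section 3 proves the lower bounds, starting from an example, and Section 4 proves the upper bounds. Section 5 discusses related work and Section 6 concludes.

## 2 Eventual Linear Ranking Functions

States, coefficients and thresholds range over a field $\mathbb K\in\{\mathbb Q,\mathbb R\}$; the setting of [BM13] is $\mathbb K=\mathbb Q$. A *linear* function has no constant term. We write $T$ for the set of transitions $(\mathbf x,\mathbf x')$ of a loop $C$, and assume $T\ne\emptyset$. A function $h$ of the state is evaluated on a transition at $\mathbf x$, and we set $\delta h=h(\mathbf x')-h(\mathbf x)$.

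We allow a clause to contain local, that is, existentially quantified, variables. Lemma 2.4 removes them from the lower bounds.

**Definition 2.1.** A *chain of depth $L$* consists of linear functions $f_1,\dots,f_L$ and thresholds $k_1,\dots,k_L$ such that $\delta f_j\ge1$ on $T_{j-1}$ for every $j$, where
$$T_0=T,\qquad T_j=T_{j-1}\cap\{f_j\ge k_j\}.$$
A linear (resp., affine) function $\rho$ is an *eventual linear* (resp., *affine*) *ranking function of depth $L$* if, for some such chain,
$$\rho\ge0\quad\text{and}\quad-\delta\rho\ge1\qquad\text{on }T_L .$$
The chain is *vacuous* if $T_L=\emptyset$, in which case every $\rho$ qualifies.

We abbreviate "eventual linear ranking function" to ELRF. Depth 1 is exactly the notion of [BM13]. A chain can always be lengthened by repeating its last function and threshold.

**Definition 2.2.** We consider three problems.

- $\mathrm{DET}_L(\mathbb K)$: given $C$, does it have an ELRF of depth $L$?
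- $\mathrm{VER}_L(\mathbb K)$: given $C$ and a rational linear $\rho$, is $\rho$ an ELRF of depth $L$?
- $\mathrm{SUB}(\mathbb K)$: given $C$ and a subset of its variables, is there an ELRF of depth 1 that mentions only these variables?

The chain is unrestricted and is not part of the input. This differs from verification in [BM13], where $f$ is supplied.

**Remark 2.3.** The tuple $\langle k_1-f_1,\dots,k_L-f_L,\rho\rangle$ is a multiphase ranking function in the sense of [BG17]. Conversely, a multiphase ranking function $\langle g_1,\dots,g_L,\rho\rangle$ gives a chain for $\rho$ with $f_j-k_j=-g_j-1$. Hence $\mathrm{VER}_L$ asks whether $\rho$ is the last component of some multiphase ranking function with $L+1$ components.

### 2.1 Farkas' Lemma

Let $P=\{\mathbf v: g_i(\mathbf v)\ge0\text{ for all }i\}$, for finitely many affine functions $g_i$ over $\mathbb K$. We use the following facts [Sch86], with all multipliers in $\mathbb K$.

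- $P$ is empty if and only if some non-negative combination of the $g_i$ equals $-1$.
- If $P\ne\emptyset$, an affine function $h$ is non-negative on $P$ if and only if $h=\nu+\sum_i\lambda_ig_i$ with $\lambda_i\ge0$ and $\nu\ge0$.
- The same representation characterizes "$h$ is positive on $P$" when $\nu>0$, and "$h$ is bounded below on $P$" when $\nu$ is arbitrary.

For fixed $P$, these are linear conditions on the multipliers and the coefficients of $h$. It also follows that $\delta f_j\ge1$ may be replaced by $\delta f_j>0$ in Definition 2.1, since $f_j$ and $k_j$ can be scaled together.

### 2.2 Deterministic Loops

Non-deterministic choices can be stored in the state, together with enough of their finite differences that a short chain cannot use them.

Let $C$ have the constraint $c(\mathbf x,\mathbf x',\mathbf s)$, where $\mathbf s$ is local. Define a deterministic affine loop $\widehat C$ with variables $\mathbf x,\mathbf e_0,\dots,\mathbf e_{L+1}$, where $\mathbf e_0=(\mathbf d,\mathbf s)$ and all blocks $\mathbf e_i$ have the same length. Its guard is $c(\mathbf x,\mathbf x+\mathbf d,\mathbf s)$ and its update is
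$$\mathbf x'=\mathbf x+\mathbf d,\qquad \mathbf e_i'=\mathbf e_i+\mathbf e_{i+1}\quad(0\le i\le L),\qquad \mathbf e_{L+1}'=\mathbf e_{L+1}.$$

**Lemma 2.4.** *Every eventual linear or affine ranking function of depth $L$ for $C$ is one for $\widehat C$. If $\hat\rho$ is an ELRF of depth $L$ for $\widehat C$, then $\hat\rho(\mathbf x,\mathbf 0)$ is one for $C$.*

*Proof.* Transitions of $\widehat C$ project to transitions of $C$, which gives the first statement.

For the second, take a chain $(\hat f_j,k_j)$ for $\hat\rho$, with sets $\widehat T_j$, and put $\hat f_{L+1}=-\hat\rho$. We claim that, for $j\le L+1$, if $\widehat T_{j-1}\ne\emptyset$ then $\hat f_j$ does not mention $\mathbf e_0,\dots,\mathbf e_{L+1-j}$.

By induction, neither the guard nor the earlier $\hat f_i$ mention $\mathbf e_1,\dots,\mathbf e_{L+2-j}$. These blocks are therefore unconstrained in the source states of $\widehat T_{j-1}$. The coefficients of $\mathbf e_{i+1}$ in $\delta\hat f_j$ are those of $\mathbf e_i$ in $\hat f_j$. As $\delta\hat f_j$ is bounded below on $\widehat T_{j-1}$, the claim follows.

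Put $f_j(\mathbf x)=\hat f_j(\mathbf x,\mathbf 0)$ and keep the thresholds. Each transition of $C$ lifts to a transition $(\mathbf x,\mathbf e_0,\mathbf 0)\to(\mathbf x',\mathbf e_0,\mathbf 0)$ of $\widehat C$. If the lift lies in $\widehat T_{j-1}$, the claim shows that $f_j$ and $\hat f_j$ agree at both of its ends. By induction, transitions of $T_j$ lift into $\widehat T_j$, and all the conditions of Definition 2.1 pass to $C$. ∎

## 3 Lower Bounds

The difficulty is that the same auxiliary functions must justify both the positivity and the decrease of $\rho$.

**Example 3.1.** Consider the loop
$$\begin{aligned}p(x_1,x_2,y_1,y_2)\leftarrow{}& x_1\ge y_1,\ x_2\ge y_2,\ y_1'\ge y_1+1,\ y_2'\ge y_2+1,\\ &x_1'\le x_1-2y_2,\ x_2'\le x_2-y_1,\ p(x_1',x_2',y_1',y_2').\end{aligned}$$
Its increasing functions have the form $f=z_1y_1+z_2y_2$. Let us look for an ELRF $\rho=a_1x_1+a_2x_2$ of depth 1. By Farkas' Lemma, positivity forces $(a_1,a_2)$ to be a multiple of $(z_1,z_2)$, and decrease forces the same of $(a_2,2a_1)$. Hence $a_2^2=2a_1^2$, and no rational $\rho$ of this form exists. Over $\mathbb R$, we can take $\rho=x_1+\sqrt2\,x_2$, $f=y_1+\sqrt2\,y_2$ and $k=1$.

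The example requires a certain matrix to have rank one. We now make this mechanism general.

### 3.1 Rank-One Matrices in Polytopes

We write $M_j$ for row $j$ of a matrix $M$, and $\langle M,Y\rangle=\sum_j M_j\cdot Y_j$. For a vector $\mathbf v$, we write $|\mathbf v|$ for the sum of its entries.

**Definition 3.2.** An *admissible polytope* $\mathcal M$ is a non-empty rational polytope of non-negative $L\times r$ matrices $M$ with $|M_L|=1$. It is given by linear inequalities, possibly with auxiliary variables.

If a construction below produces an empty polytope, we detect this by linear programming and output instead an admissible polytope consisting of one matrix of rank two. The next proof adapts the weighting argument of Pardalos and Vavasis [PV91] and Matsui [Mat96].

**Lemma 3.3.** *For every fixed $L\ge2$ and either $\mathbb K$, it is NP-hard to decide whether an admissible polytope of $L\times2$ matrices contains a rank-one matrix over $\mathbb K$.*

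*Proof.* Zero rows can be added on top, so let $L=2$. We reduce from solvability of $A\mathbf u\le\mathbf b$ with $\mathbf u\in\{0,1\}^n$. Impose $A\mathbf u\le\mathbf b$ and $0\le u_i\le1$. For $i<j$, impose $U_{ij}\ge0$ and $U_{ij}\ge u_i+u_j-1$. Put
$$t=\sum_{i=1}^n4^{-i}u_i,\qquad s=\sum_{i=1}^n16^{-i}u_i+2\sum_{i<j}4^{-i-j}U_{ij},\qquad M=\begin{pmatrix}s&t-s\\ t&1-t\end{pmatrix},$$
and impose $s\le t$. Then $0\le s\le t\le1/3$, so $M$ is non-negative.

Combining the two lower bounds on $U_{ij}$ with weights $1-u_i$ and $u_i$ gives $U_{ij}-u_iu_j\ge-u_i(1-u_i)$. Since $2\sum_{j>i}4^{i-j}\le2/3$, we obtain
$$\begin{aligned}\det M=s-t^2&=\sum_i16^{-i}u_i(1-u_i)+2\sum_{i<j}4^{-i-j}(U_{ij}-u_iu_j)\\&\ge\tfrac13\sum_i16^{-i}u_i(1-u_i).\end{aligned}$$
If $M$ has rank one, $\mathbf u$ is therefore Boolean. Conversely, a Boolean solution with $U_{ij}=u_iu_j$ gives $s=t^2\le t$ and a rational rank-one matrix. ∎

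**Lemma 3.4.** *From a finite set of integer polynomials in $t_1,\dots,t_m$ one can compute an admissible polytope, with $L=m+1$ rows, that contains a rank-one matrix over $\mathbb K$ if and only if the polynomials have a common zero in $([0,1]\cap\mathbb K)^m$. For quadratic polynomials this takes polynomial time.*

*Proof.* Index the columns by the monomial $1$ and all divisors of the monomials that occur. Besides $M\ge0$ and $|M_L|=1$, impose:

- $M_j\le M_L$ for $j\le m$;
- $M_{j,\omega}=M_{L,t_j\omega}$ whenever $t_j\omega$ is a column;
- $\sum_\omega P_\omega M_{L,\omega}=0$ for each given polynomial $\sum_\omega P_\omega\,\omega$.

A rank-one solution has $M_j=t_jM_L$ for some numbers $t_j\in[0,1]\cap\mathbb K$. By induction on the degree, $M_{L,\omega}=\omega(\mathbf t)M_{L,1}$. Thus $M_{L,1}>0$, and $\mathbf t$ is a common zero. Conversely, given such a zero, let $M_L$ be the vector $(\omega(\mathbf t))_\omega$ divided by its sum, and let $M_j=t_jM_L$. ∎

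Our loops will contain constraints of the form "$\langle M,Y\rangle\ge0$ for all $M\in\mathcal M$", where the entries of $Y$ are linear in the loop variables. In proofs we read this as the finite conjunction over the vertices of $\mathcal M$.

Such a constraint also has a description of polynomial size. View matrices as vectors, and let $\mathcal M=\{M:\exists\mathbf s\ AM+B\mathbf s\ge\mathbf b\}$. By linear programming duality, the constraint is equivalent to
$$A^{\mathsf T}\boldsymbol\eta=Y,\quad B^{\mathsf T}\boldsymbol\eta=\mathbf 0,\quad \mathbf b\cdot\boldsymbol\eta\ge0,\quad\boldsymbol\eta\ge\mathbf 0,$$
with $\boldsymbol\eta$ local.

### 3.2 Detection with Prescribed Variables

Let $\mathcal M$ be an admissible polytope of $2\times r$ matrices. The loop $S_{\mathcal M}$ has a $2\times r$ matrix $X$ and an $r$-vector $\mathbf y$ of variables. Its constraints are
$$\mathbf y'\ge\mathbf y+\mathbf 1,\qquad X_1'\le X_1-\mathbf y,\qquad X_2'\le X_2-\mathbf y,$$
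$$\langle M,X\rangle\ge M_2\cdot\mathbf y\quad\text{for all }M\in\mathcal M .$$
It always has a rational ELRF of depth 1: for any vertex $M$, take $\rho=\langle M,X\rangle-M_2\cdot\mathbf y$, $f=(M_1+M_2)\cdot\mathbf y$ and $k=0$.

**Proposition 3.5.** *$S_{\mathcal M}$ has an ELRF of depth 1 that mentions only $X$ if and only if $\mathcal M$ contains a rank-one matrix over $\mathbb K$.*

*Proof.* (⇐) If $M_1=tM_2$, then $t\ge0$. Take $\rho=\langle M,X\rangle$, $f=M_2\cdot\mathbf y$ and $k=1$. We have $\delta f\ge1$, $\rho\ge f$ and $-\delta\rho\ge(1+t)f$.

(⇒) The entries of $\mathbf y'$ can be raised at will, and those of $X'$ lowered. Hence the increasing function is $f=\mathbf z\cdot\mathbf y-\langle F,X\rangle$ with $\mathbf z,F\ge0$. Taking $X$ large, every $\mathbf y$ occurs in a transition in which the three update constraints are equalities. On such a transition $\delta f=|\mathbf z|+(F_1+F_2)\cdot\mathbf y$. It follows that $F=0$, $\mathbf z\ne\mathbf 0$ and $T_1\ne\emptyset$.

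Let $\rho=\langle N,X\rangle$. Decrease gives $(N_1+N_2)\cdot\mathbf y\ge1$ whenever $\mathbf z\cdot\mathbf y\ge k$, so $N_1+N_2$ is a non-zero multiple of $\mathbf z$. Farkas' Lemma applied to positivity shows that $N$ is a non-negative combination of vertices of $\mathcal M$, and that $N_2$ is a multiple of $\mathbf z$. Thus $N/|N_2|$ is a rank-one matrix in $\mathcal M$. ∎

**Remark 3.6.** The space of all linear ranking functions of a loop is the projection of a linear system computable in polynomial time [BM13, Section 2.3]. By Lemma 3.3 and Proposition 3.5, the space of all ELRFs of depth 1 has no such description unless P = NP.

### 3.3 Detection and Verification Beyond Depth One

Let $L\ge2$, and let $\mathcal M$ be an admissible polytope of $L\times r$ matrices. The loop $D_{\mathcal M}$ has an $r$-vector $\mathbf x$ and an $L\times r$ matrix $Y$ of variables. With the convention $Y_0=\mathbf 1$, its constraints are
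$$Y_j'\ge Y_j+Y_{j-1}\qquad(1\le j\le L),\tag{1}$$
$$\mathbf x\ge Y_L-\mathbf 1,\tag{2}$$
$$M_L\cdot(\mathbf x-\mathbf x')\ge\langle M,Y\rangle\qquad\text{for all }M\in\mathcal M.\tag{3}$$
The loop $V_{\mathcal M}$ is obtained by identifying $x_1,\dots,x_r$ with a single variable $x$. In $V_{\mathcal M}$, constraint (3) reads $x-x'\ge\langle M,Y\rangle$.

**Theorem 3.7.** *For $L\ge2$ and admissible $\mathcal M$, the following are equivalent over $\mathbb K$:*

- *(a) $\mathcal M$ contains a rank-one matrix;*
- *(b) $D_{\mathcal M}$ has an ELRF of depth $L$;*
- *(c) $x$ is an ELRF of depth $L$ for $V_{\mathcal M}$.*

*Whether or not these hold, both loops have a rational eventual affine ranking function of depth $L$.*

We treat the two loops together. In $V_{\mathcal M}$, the coefficient vector of $\mathbf x$ in a linear function has a single entry. Both loops have two properties that we use repeatedly.

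*Monotonicity.* Raising an entry of $Y'$ or lowering an entry of $\mathbf x'$ preserves membership in every $T_j$.

*Canonical transitions.* For every $Y$ there is a transition $\tau(Y)$ with equality in (1), with $\mathbf x$ large enough for (2), and with
$$\mathbf x'=\mathbf x-\theta(Y)\mathbf 1,\qquad\text{where }\theta(Y)=\max_{M\in\mathcal M}\langle M,Y\rangle .$$

**Lemma 3.8.** *In either loop, every chain of depth $L$ is non-vacuous and has $f_j=\langle F^j,Y\rangle$, where $F^j$ is non-negative, non-zero, and zero in rows $j+1,\dots,L$.*

*Proof.* Suppose that $f_1,\dots,f_{j-1}$ have this form. Fix sufficiently large values for rows $1,\dots,j-1$ of $Y$. Then $\tau(Y)\in T_{j-1}$, whatever the other rows are. In particular $T_{j-1}\ne\emptyset$, so $f_j\ne0$.

Write $f_j=\langle F,Y\rangle-\mathbf a\cdot\mathbf x$. Monotonicity gives $F\ge0$ and $\mathbf a\ge\mathbf 0$. On $\tau(Y)$ we have
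$$1\le\delta f_j=|\mathbf a|\,\theta(Y)+\sum_{l=1}^LF_l\cdot Y_{l-1}.$$
Let all entries of $Y_L$ tend to $-\infty$. The sum does not change, while $\theta(Y)\to-\infty$ because $|M_L|=1$ throughout $\mathcal M$. Hence $\mathbf a=\mathbf 0$. For $l>j$, letting the entries of $Y_{l-1}$ tend to $-\infty$ now gives $F_l=\mathbf 0$. This completes the induction.

Finally, $\tau(Y)\in T_L$ when all entries of $Y$ are large. ∎

*Proof of Theorem 3.7.* **(a) implies (b) and (c).** Let $M\in\mathcal M$ have rank one and put $\mathbf z=M_L$. Then $M_j=q_j\mathbf z$ with $q_j\ge0$ and $q_L=1$. Take $f_j=\mathbf z\cdot Y_j$ and $k_j=1$. By (1), $\delta f_j\ge\mathbf z\cdot Y_{j-1}\ge1$ on $T_{j-1}$.

Let $\rho=\mathbf z\cdot\mathbf x$, which equals $x$ in $V_{\mathcal M}$. On $T_L$, constraint (2) gives $\rho\ge f_L-1\ge0$, and (3) gives $-\delta\rho\ge\sum_jq_jf_j\ge1$.

**Each of (b) and (c) implies (a).** Take the ELRF $\rho=\mathbf a\cdot\mathbf x-\langle R,Y\rangle$ and a chain for it, described by Lemma 3.8. Since $T_L\ne\emptyset$ and $-\delta\rho\ge1$ there, we have $\rho\ne0$. Monotonicity gives $\mathbf a\ge\mathbf 0$ and $R\ge0$.

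*Step 1: $f_L$ involves only the last row.* Every state satisfying (2) has a successor. Farkas' Lemma applied to positivity therefore gives
$$\rho=\boldsymbol\mu\cdot(\mathbf x-Y_L+\mathbf 1)+\sum_jb_j(f_j-k_j)+\nu,\qquad\boldsymbol\mu\ge\mathbf 0,\quad b_j,\nu\ge0 .$$
Comparing the coefficients of $\mathbf x$ gives $\mathbf a=\boldsymbol\mu$ in $D_{\mathcal M}$, and $\mathbf a=|\boldsymbol\mu|$ in $V_{\mathcal M}$. Comparing those of $Y$ gives
$$\Big\langle R+\sum_jb_jF^j,\ Y\Big\rangle=\boldsymbol\mu\cdot Y_L .\tag{4}$$
All matrices on the left are non-negative. If $\boldsymbol\mu=\mathbf 0$ we would get $\rho=0$, so $\boldsymbol\mu\ne\mathbf 0$. As $\rho$ has no constant term, $\sum_jb_jk_j=|\boldsymbol\mu|+\nu>0$. Hence some $b_j$ is positive.

For $j<L$, the matrix $F^j$ has a positive entry outside row $L$, so (4) forces $b_j=0$. Thus $b_L>0$, and both $F^L$ and $R$ vanish outside row $L$. Consequently, there are $\mathbf z\ge\mathbf 0$ with $|\mathbf z|=1$ and $b>0$ such that $f_L$ is a positive multiple of $\mathbf z\cdot Y_L$ and
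$$R_L=\boldsymbol\mu-b\,\mathbf z.\tag{5}$$

*Step 2: every $f_j$ is a positive multiple of $\mathbf z\cdot Y_j$.* Suppose this holds for some $j\ge2$. Evaluating $\delta f_j$ on canonical transitions shows that $\mathbf z\cdot Y_{j-1}$ is bounded below on the non-empty set $\{Y:f_i\ge k_i\text{ for all }i<j\}$. By Farkas' Lemma, $\mathbf z\cdot Y_{j-1}$ is a non-negative combination of $f_1,\dots,f_{j-1}$.

Each $f_i$ with $i<j-1$ has a positive coefficient outside row $j-1$, and no cancellation is possible. So only $f_{j-1}$ occurs in the combination, and the claim follows by descending induction. The thresholds can now be written $\mathbf z\cdot Y_j\ge k_j'$.

*Step 3: the rank-one matrix.* Put $\boldsymbol\xi=\mathbf x-\mathbf x'$. Every solution $(\boldsymbol\xi,Y)$ of the satisfiable system
$$M_L\cdot\boldsymbol\xi\ge\langle M,Y\rangle\quad(M\text{ a vertex of }\mathcal M),\qquad\mathbf z\cdot Y_j\ge k_j'\quad(1\le j\le L)$$
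comes from a transition of $T_L$ with equality in (1). On that transition, $-\delta\rho=\mathbf a\cdot\boldsymbol\xi+R_L\cdot Y_{L-1}$. By Farkas' Lemma, there are numbers $q_j\ge0$ and a non-negative combination $N$ of vertices such that
$$\mathbf a\cdot\boldsymbol\xi+R_L\cdot Y_{L-1}=N_L\cdot\boldsymbol\xi-\langle N,Y\rangle+\sum_jq_j\,\mathbf z\cdot Y_j .$$
Since $\mathbf a\ne\mathbf 0$, we have $N\ne0$. Comparing the coefficients of $Y$ gives
$$N_j=q_j\mathbf z\quad(j\ne L-1),\qquad N_{L-1}=q_{L-1}\mathbf z-R_L .$$
In case (c), $R=0$. In case (b), $\boldsymbol\mu=\mathbf a=N_L=q_L\mathbf z$, so $R_L$ is a multiple of $\mathbf z$ by (5). In both cases all rows of $N$ are multiples of $\mathbf z$, and $N/|N_L|$ is a rank-one matrix in $\mathcal M$.

**The affine witness.** Take any vertex $M$ and put $\sigma=M_L\cdot(\mathbf x-Y_L)+1$, which is non-negative by (2). Let $G$ be $M$ with $M_L$ added to row $L-1$. By (1) and (3), $-\delta\sigma\ge\langle G,Y\rangle$. Define
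$$f_j=\sum_{l=1}^jG_{l+L-j}\cdot Y_l,\qquad k_j=1 .$$
Then $\delta f_1\ge|G_L|=1$, and $\delta f_j\ge f_{j-1}$ for $j\ge2$. Since $f_L=\langle G,Y\rangle$, this is a chain for $\sigma$. ∎

**Example 3.9.** Let $\mathcal M$ consist of the matrices $\left(\begin{smallmatrix}1-t&2t\\ t&1-t\end{smallmatrix}\right)$ for $0\le t\le1$. Writing $\mathbf u$ and $\mathbf v$ for the rows of $Y$, the loop $D_{\mathcal M}$ is
$$\begin{aligned}p(\mathbf x,\mathbf u,\mathbf v)\leftarrow{}&\mathbf x\ge\mathbf v-\mathbf 1,\ \mathbf u'\ge\mathbf u+\mathbf 1,\ \mathbf v'\ge\mathbf v+\mathbf u,\\&x_1'\le x_1-v_1-2u_2,\ x_2'\le x_2-v_2-u_1,\ p(\mathbf x',\mathbf u',\mathbf v').\end{aligned}$$
The determinant vanishes only at $t=\sqrt2-1$. This six-variable loop therefore has a real ELRF of depth 2, namely $x_1+\sqrt2\,x_2$, but no rational one.

**Corollary 3.10.** *The lower bounds of Theorem 1.1 hold, for deterministic affine loops that have a rational eventual affine ranking function of the same depth.*

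*Proof.* NP-hardness follows from Lemma 3.3 together with Proposition 3.5 or Theorem 3.7.

It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u=1$, $u+v=w$ and $uv=1$ has a solution with all unknowns in $[1/2,2]$ [AAM18]. Substitute $(1+3t_i)/2$ for the $i$-th unknown and clear denominators. Lemma 3.4 and Theorem 3.7 then give $\exists\mathbb R$-hardness.

Next, let $P\in\mathbb Z[X_1,\dots,X_n]$ have degree $d$. Put $w=2t_{n+1}^2-1$ and
$$\widetilde P(t_1,\dots,t_{n+1})=w^d\,P\Big(\frac{2t_1-1}{w},\dots,\frac{2t_n-1}{w}\Big).$$
This is an integer polynomial. As $w\ne0$ at rational points, a rational zero of $\widetilde P$ yields one of $P$. Conversely, let $\mathbf X$ be a rational zero of $P$. Choose a rational $t_{n+1}\in[0,1]$ so close to $1/\sqrt2$ that $-1\le wX_i\le1$ for all $i$, and put $t_i=(1+wX_i)/2$. This is a rational zero of $\widetilde P$ in $[0,1]^{n+1}$. Lemma 3.4 and Theorem 3.7 now apply with $L=n+2$.

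Undecidability for 27 unknowns, and hence for any larger number, is [Sun26, Theorem 1.1].

Finally, Lemma 2.4 makes all these loops deterministic and affine. It preserves the answers and the affine witnesses. ∎

## 4 Upper Bounds

In this section we write $\varphi_j=f_j-k_j$. Inequalities between functions are understood on $T$ unless another set is named.

Suppose that $\rho$ has a non-vacuous chain. By Farkas' Lemma, there are non-negative numbers $\alpha_{ji},\beta_j,\gamma_j$ such that
$$\delta\varphi_j>\sum_{i<j}\alpha_{ji}\varphi_i\quad(1\le j\le L),\qquad\rho\ge\sum_j\beta_j\varphi_j,\qquad-\delta\rho-1\ge\sum_j\gamma_j\varphi_j .\tag{6}$$
Conversely, any solution of (6) gives a chain for $\rho$ after scaling the $\varphi_j$.

### 4.1 Relaxed Chains

The implementation in [BM13, Section 3.4] avoids non-linear solving by using the minimum of two increasing functions. We extend this idea to every depth.

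A *relaxed chain* has, at each level $j$, a finite (possibly empty) set of affine functions $\varphi$, each with $\delta\varphi\ge1$ on $T_{j-1}$. The set $T_j$ is the part of $T_{j-1}$ where all of them are non-negative.

**Proposition 4.1.** *The existence of a vacuous chain of depth $L$ is decidable in time polynomial in $L$ and the size of the loop. The same holds for detection and verification with relaxed chains, for which two functions per level suffice.*

*Proof.* Let $\Psi_0=\{0\}$. Let $\Psi_j$ consist of $0$ and all affine $\varphi$ such that $\delta\varphi>\psi$ for some $\psi\in\Psi_{j-1}$. By induction, the $\Psi_j$ form an increasing sequence of convex cones.

Membership of $\psi$ in $\Psi_L$ is witnessed by a sequence
$$0=\psi_0,\ \psi_1,\ \dots,\ \psi_l=\psi,\qquad 0\le l\le L,\qquad\delta\psi_j>\psi_{j-1}\quad(1\le j\le l).$$
For fixed $l$ this is a linear system. After scaling, $\psi_1,\dots,\psi_l$ form a chain.

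Consider any relaxed chain. By Farkas' Lemma and induction, its functions of level $j$ belong to $\Psi_j$ whenever $T_{j-1}\ne\emptyset$.

If the relaxed chain is vacuous, Farkas' Lemma applied to the first empty $T_j$ gives some $\psi\in\Psi_L$ with $\psi<0$. Conversely, the sequence witnessing such a $\psi$ gives an ordinary vacuous chain. So $L$ linear systems decide whether a vacuous chain exists, whether ordinary or relaxed.

If none exists, any $\rho$ with a relaxed chain satisfies $\rho\ge\psi$ and $-\delta\rho-1\ge\psi'$ for some $\psi,\psi'\in\Psi_L$. Conversely, the two witnessing sequences form a relaxed chain for $\rho$, with at most two functions per level. Trying all pairs of lengths requires $(L+1)^2$ linear systems, in which $\rho$ may be given or unknown. ∎

### 4.2 Depth One

Write $g\succeq h$ when $g-h$ is bounded below on $T$. The next two lemmas will also serve at depth 2.

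**Lemma 4.2.** *Let $L\in\{1,2\}$, and suppose that there is no vacuous chain of depth $L$. A linear $\rho$ is an ELRF of depth $L$ if and only if there are linear functions $f_1,\dots,f_L$ such that:*

1. *$\delta f_1>0$;*
2. *if $L=1$, then $-\delta\rho\succeq f_1$; if $L=2$, then $\delta f_2\succeq f_1$ and $-\delta\rho\succeq f_2+\gamma f_1$ for some $\gamma\ge0$;*
3. *either $\rho\ge0$, or $\rho\succeq\sum_j\beta_jf_j$ for some $\beta_j\ge0$, not all zero.*

*Proof.* (⇐) For sufficiently large $k$, the functions $\varphi_j=f_j-k$ satisfy (6).

(⇒) Take a solution of (6) and put $\sigma=\rho-\sum_j\beta_j\varphi_j\ge0$. Then $-\delta\sigma>\psi$, where
$$\psi=\gamma_1\varphi_1\quad(L=1),\qquad\psi=(\gamma_1+\alpha_{21}\beta_2)\varphi_1+\gamma_2\varphi_2\quad(L=2).$$
Suppose that $\gamma_L=0$, or that $L=2$ and $\alpha_{21}=0$. Then $\psi\in\Psi_{L-1}$. The negative function $-\sigma-1$ thus belongs to $\Psi_L$ and yields a vacuous chain, a contradiction.

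So these multipliers are positive, and scaling the $\varphi_j$ makes them equal to 1. The linear parts of the $\varphi_j$ then satisfy conditions 1–3. ∎

Let $\ell_i$ be the linear parts of the constraints of the clause, each written in the form "$\ge0$". A linear $g$ satisfies $g\succeq0$ exactly when it is a non-negative combination of the $\ell_i$.

**Lemma 4.3.** *Let $g,h$ be linear functions of the transition, with $g\succeq0$. Then $h\succeq\beta g$ for some $\beta>0$ if and only if*
$$g=\sum_i\lambda_i\ell_i,\qquad h=\sum_i\mu_i\ell_i$$
*for some $\boldsymbol\lambda,\boldsymbol\mu\ge\mathbf 0$ such that $\lambda_i>0$ implies $\mu_i>0$. In that case $h\succeq\beta g$ for all sufficiently small $\beta>0$.*

*Proof.* (⇒) Take non-negative representations $\boldsymbol\lambda$ of $g$ and $\boldsymbol\nu$ of $h-\beta g$, and put $\boldsymbol\mu=\boldsymbol\nu+\beta\boldsymbol\lambda$.

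(⇐) For small $\beta>0$ we have $\boldsymbol\mu-\beta\boldsymbol\lambda\ge\mathbf 0$. ∎

The implications in Lemma 4.3 can be enforced by a standard maximal-support iteration. This gives the following algorithm, in which $f$, $\rho$ and $\sigma$ are unknown linear functions.

**Algorithm 1** (existence of an ELRF of depth 1).

1. If there is a vacuous chain of depth 1, return **true**.
2. If the system $\delta f>0$, $-\delta\rho\succeq f$, $\rho\ge0$ is solvable, return **true**.
3. Let $S$ be the linear system expressing
$$\delta f>0,\quad\sigma\succeq0,\quad\delta f=\sum_i\lambda_i\ell_i,\quad-\delta\sigma-f=\sum_i\mu_i\ell_i,\quad\boldsymbol\lambda,\boldsymbol\mu\ge\mathbf 0 .$$
4. If $S$ is unsolvable, return **false**.
5. Let $Z=\{i:S\text{ entails }\mu_i=0\}$. If $S$ entails $\lambda_i=0$ for all $i\in Z$, return **true**.
6. Add the equations $\lambda_i=0$ for $i\in Z$ to $S$, and go to step 4.

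**Theorem 4.4.** *$\mathrm{DET}_1$ and $\mathrm{VER}_1$ are decidable in polynomial time, with the same answers over $\mathbb Q$ and $\mathbb R$.*

*Proof.* By Proposition 4.1, we may assume that Lemma 4.2 applies.

For verification, write $\rho\succeq\beta f$ as $\beta^{-1}\rho\succeq f$. As $\rho$ is given, this is linear in $f$ and the positive unknown $\beta^{-1}$. The two alternatives of condition 3 thus give two linear systems.

For detection, step 2 covers the first alternative. In the second, substitute $\rho=\sigma+\beta f$. The conditions become
$$\delta f>0,\qquad\sigma\succeq0,\qquad-\delta\sigma-f\succeq\beta\,\delta f\quad\text{for some }\beta>0 .$$
By Lemma 4.3, they are satisfiable exactly when $S$ has a solution in which $\lambda_i>0$ implies $\mu_i>0$.

Step 6 preserves all such solutions, so the answer **false** is correct. If step 5 returns **true**, an average of solutions has $\mu_i>0$ for all $i\notin Z$, and is such a solution.

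Each pass through step 6 adds a new equation, so there is at most one such pass per constraint of the loop. All tests concern rational linear systems, whose solvability does not depend on $\mathbb K$. ∎

### 4.3 Greater Depths

**Lemma 4.5.** *Fix $p$. Consider systems of strict and non-strict linear inequalities in unknowns $\mathbf v$, whose coefficients are rational affine functions of $p$ parameters $\mathbf t$. Solvability in $(\mathbf t,\mathbf v)$ is in NP over $\mathbb R$. If $p=1$, it is also in NP over $\mathbb Q$.*

*Proof.* Multiply the constant terms by a new unknown $v_0>0$. The system is now homogeneous in the unknowns, so each "$>0$" can be replaced by "$\ge1$". Put it in the standard form $H(\mathbf t)\mathbf v=\mathbf h$, $\mathbf v\ge\mathbf 0$.

For a given $\mathbf t$, this system is solvable exactly when it has a basic feasible solution. Guess the square submatrix that defines this solution. By Cramer's rule, non-singularity and feasibility become sign conditions on polynomials in $\mathbf t$. For fixed $p$, these polynomials are computable in polynomial time, and the real solvability of the conditions is decidable in polynomial time [Ren92].

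If $\mathbf t$ is rational, so is the basic solution. For $p=1$, the sign conditions define a finite union of points and intervals. This set has a rational point exactly when it contains a proper interval or a rational root of one of the non-zero polynomials. Root isolation and factorization [LLL82] decide this in polynomial time. ∎

**Theorem 4.6.** *$\mathrm{DET}_L(\mathbb R)$ and $\mathrm{VER}_L(\mathbb R)$ are in NP for fixed $L$, and in $\exists\mathbb R$ for unary $L$. The problems $\mathrm{SUB}(\mathbb K)$, $\mathrm{VER}_2(\mathbb Q)$ and $\mathrm{DET}_2(\mathbb Q)$ are in NP.*

*Proof.* In every case we first test for a vacuous chain, and accept if there is one.

Over $\mathbb R$, Farkas' Lemma turns (6) into an existential sentence of polynomial size. For fixed $L$, Lemma 4.5 applies with the $\alpha_{ji},\beta_j,\gamma_j$ as parameters. For $\mathrm{SUB}(\mathbb K)$, Lemma 4.2 leaves the single parameter $\beta_1$.

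It remains to reduce depth 2 to one parameter. In Lemma 4.2, the alternative $\rho\ge0$ involves only $\gamma$. Consider the other alternative. Replacing $f_2$ by $f_2+sf_1$, with $s\ge0$, preserves $\delta f_2\succeq f_1$ and changes $(\gamma,\beta_1)$ to $(\gamma-s,\ \beta_1-s\beta_2)$.

*Verification.* Taking $s$ as large as possible, we may assume $\gamma=0$ or $\beta_1=0$. Dividing condition 3 by $\beta_1+\beta_2$ gives
$$a\rho\succeq tf_1+(1-t)f_2,\qquad a>0,\quad0\le t\le1 .$$
Since $\rho$ is given, $a$ is an ordinary unknown. One of $\gamma$ and $t$ is zero, and the other is the parameter.

*Detection.* If $\beta_2=0$, the replacement above makes $\gamma=0$, which leaves the parameter $\beta_1$.

If $\beta_2>0$, replace $\rho$ by $\rho-\beta_1f_1$. This preserves condition 2 and makes $\beta_1=0$. Put
$$\sigma=\rho-\beta_2f_2,\qquad t=\gamma+\beta_2,\qquad g=\delta f_2-f_1,\qquad h=-\delta\sigma-f_2-tf_1 .$$
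Then $-\delta\rho-f_2-\gamma f_1=h-\beta_2g$. The conditions become
$$\delta f_1>0,\qquad\sigma\succeq0,\qquad g\succeq0,\qquad t>0,\qquad h\succeq\beta_2g\ \text{ for some }\beta_2\in(0,t].$$
Apply Lemma 4.3 and guess the set $I=\{i:\mu_i>0\}$. Requiring $\mu_i>0$ for $i\in I$ and $\lambda_i=0$ for $i\notin I$ eliminates $\beta_2$, and leaves the parameter $t$. ∎

Corollary 3.10, Proposition 4.1 and Theorems 4.4 and 4.6 together prove Theorem 1.1.

## 5 Related Work

The idea of iterating the construction of [BM13] is due to Li, Zhu and Feng [LZF16]. Multiphase and nested ranking functions were introduced by Leike and Heizmann [LH15]. Both papers handle the general multiphase case by non-linear constraint solving. Example 3.9 shows that solving over the reals does not decide the rational problem of Definition 2.1.

The closest result is that of Ben-Amram and Genaim [BG17]. They prove that a rational SLC loop has a multiphase ranking function of a given depth exactly when it has a nested one, which can be found by linear programming. The sequences in Proposition 4.1 are of this nested kind, and our test for vacuous chains is essentially their theorem.

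Their result answers the complexity question of [BM13] for affine functions. Theorem 4.4 answers it for linear functions, as originally defined. Theorem 3.7 shows that, at the same depth, their normal form cannot in general keep the last component or dispense with its constant term. Corollary 3.10 shows that deciding when either is possible is already hard.

Earlier hardness results for ranking functions use integer variables [BG17], several paths [BG15], or a precondition [Ben14]. Ours use none of these. The finite differences in Lemma 2.4 resemble the displacement sequences of [BDG19].

More recently, Genaim [Gen26] proved that the existence of a multiphase ranking function of unrestricted depth is decidable for affine loops, and reported a concurrent coNP-completeness claim for general SLC loops. Karimov et al. [Kar26] proved that termination of real SLC loops is decidable. Our hard instances are positive instances of all these problems.

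The undecidability of Hilbert's tenth problem over $\mathbb Q$ appears in the preprint [OAI26], on which [Sun26] builds. We use [Sun26] only for the last sentence of Theorem 1.1(3). The reductions and all the complexity classifications are independent of both preprints.

## 6 Conclusion and Future Work

The polynomial-time results of [BM13] extend to the case where the increasing function is unknown. Unless P = NP, this extension cannot accommodate a second auxiliary function, or a ranking function on prescribed variables. At greater depths, a single deterministic loop can encode arbitrary polynomial equations over $\mathbb Q$.

This bears on the program annotations proposed in [BM13]. A tool that must complete a programmer's loop variant with a prescribed number of linear "prevariants" faces these lower bounds. If each prevariant may be a minimum of two increasing affine functions, the task is polynomial at every fixed depth. The relaxation that [BM13] adopted for its implementation thus removes an inherent obstacle.

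Decidability over $\mathbb Q$ at depths 3 to 28 is not settled here. Any bound of $n$ unknowns for the undecidability of Hilbert's tenth problem over $\mathbb Q$ gives undecidability from depth $n+2$. In the other direction, by Lemma 3.4, an algorithm for depth 3 would decide whether a plane algebraic curve has a rational point in the unit square.

## References

- [AAM18] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. STOC 2018.
- [BM13] R. Bagnara, F. Mesnard. Eventual linear ranking functions. PPDP 2013. arXiv:1306.1901.
- [Ben14] A. M. Ben-Amram. The hardness of finding linear ranking functions for lasso programs. arXiv:1408.5955, 2014.
- [BDG19] A. M. Ben-Amram, J. J. Doménech, S. Genaim. Multiphase-linear ranking functions and their relation to recurrent sets. SAS 2019. arXiv:1811.07340.
- [BG15] A. M. Ben-Amram, S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. CAV 2015. arXiv:1504.05018.
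- [BG17] A. M. Ben-Amram, S. Genaim. On multiphase-linear ranking functions. CAV 2017. arXiv:1703.07547.
- [Gen26] S. Genaim. Deciding the existence of multiphase-linear ranking functions for affine loops. arXiv:2612.22710, 2026.
- [Kar26] Karimov et al. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.
- [LH15] J. Leike, M. Heizmann. Ranking templates for linear loops. *Logical Methods in Computer Science* 11(1), 2015.
- [LLL82] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.
- [LZF16] Y. Li, G. Zhu, Y. Feng. The L-depth eventual linear ranking functions for single-path linear constraint loops. TASE 2016.
- [Mat96] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9, 1996.
- [OAI26] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.
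- [PV91] P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 1991.
- [Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13, 1992.
- [Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- [Sun26] Z.-W. Sun. 27 unknowns for Hilbert's tenth problem over the rationals. arXiv:2610.20691, 2026.
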